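# How Far Does the Identity Bridge Reach? A Sharp Threshold for Multi-Hop Association

Claude

*Autonomous unpublished manuscript*

## Abstract

Identity examples $b\to b$ let a one-layer Emb–MLP link a subject to an answer two hops away. We ask how many hops this mechanism can span. Consider chains of $k$ relations with $n$ entities of each type, trained on one-hop facts and identity examples with weight decay $\lambda$. As long as all associations along a chain are positive, the association matrix has rank at most two, and its factors lie in chain order on a circular arc. The arc opens to a right angle at

$$k=(\kappa_*+o(1))\sqrt{\frac{\log (n/\lambda)}{\log(1/\lambda)}},\qquad \kappa_*=1.804\ldots,$$

asymptotically as $k\to\infty$ with $\log(1/\lambda)\gg\log k$. Below this threshold, every multi-hop query ranks its answer first among entities of the answer's type. Above it, some query ranks its answer last. The reach is unbounded as the vocabulary grows, but it is bounded by an absolute constant in the max-margin limit.

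## 1 Introduction

A model that has learned $a\to b$ and $b\to c$ often cannot answer the composed query. Lin, Chen and Xu (2025) repair this by adding the *identity bridge* $b\to b$ to the data. For a one-layer model with uniform attention, they prove that the max-margin solution then stores a direct association from $a$ to $c$.

Nothing in this recipe is specific to two hops. Facts and identity examples connect the two ends of a chain of any length. Yet an experiment in their appendix finds that the association does not reach a third hop unless two-hop data are added. This raises two questions.

1. What stops the association from spreading along the chain?
2. How many hops does it span, and what controls that number?

We answer both for the same model and data, keeping the weight decay finite. The obstacle is the identity bridge itself. The example $b\to b$ ties the input $b$ to the output $b$, but it also penalizes the output $c$. The model resolves this conflict by rotating its embeddings slightly at each hop, and the rotations accumulate. Our contributions are as follows.

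1. We show that a positive association matrix is exactly a table of cosines along an arc (Theorem 1).
2. We bound the reach from both sides at finite sizes. The bounds show that the large-vocabulary and max-margin limits do not commute (Theorem 2).
3. We determine the sharp threshold and the limiting profile of the associations (Theorem 3).

## 2 Related Work

**Identity bridges.** The closest work is Lin et al. (2025), which builds on the nuclear-norm analysis of Huang et al. (2025). We borrow their reduction by permutation symmetry. Xu, Yan and Zhang (2026) prove a finite-time two-hop guarantee under layer-wise training. Ma et al. (2026) apply identity examples to the reversal curse. These theorems concern two hops or one reversal, and the max-margin analyses make a uniqueness assumption. We treat chains of any length and need no such assumption.

**Geometry of stored facts.** Noroozizadeh et al. (2025) observe that models trained on local edges form embeddings that reflect multi-hop distance, and relate this to a spectral bias. Karkada et al. (2026) derive circular and curved embeddings from symmetry in co-occurrence statistics. Our arc comes instead from competition inside the softmax. We know of no earlier result that locates the distance at which the association changes sign.

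**Rigidity.** Our straightening argument adapts the stress-energy method of Connelly (1982). It also uses central projection, a standard device for passing between spherical and Euclidean frameworks (Saliola and Whiteley, 2007). Singer and Cucuringu (2010) brought stress matrices to matrix completion.

## 3 Preliminaries

### 3.1 Multi-hop task setup

Fix $n,k\ge2$. For $0\le s\le k$, the entities of *type* $s$ are $e_{s,1},\dots,e_{s,n}$. Entities with the same second index form a *chain*. The training set consists of

- facts $(e_{s-1,i},r_s)\mapsto e_{s,i}$ for $1\le s\le k$;
- identity examples $(e_{s,i})\mapsto e_{s,i}$ for $1\le s\le k-1$.

The input vocabulary contains the relations and types $0,\dots,k-1$. The output vocabulary contains types $1,\dots,k$. For $k=2$, this is the dataset analyzed by Lin et al.

### 3.2 Model architecture

Emb–MLP outputs the sum of the rows of $W=EW_{\rm proj}$ indexed by the prompt. We take width at least $kn$ and add $\frac\lambda2(\|E\|_F^2+\|W_{\rm proj}\|_F^2)$ to the summed cross-entropy. The least value of this penalty for a given $W$ is $\lambda\|W\|_*$ (Recht et al., 2010). Global minimizers therefore solve

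$$\min_W\ \sum_{(X,y)}\mathrm{CE}(f_W(X),y)+\lambda\|W\|_*. \tag{1}$$

By Lemma 1, the solution is unique and has the form

$$W(e_{s,i},e_{t,j})=Z_{st}+A_{st}\mathbf 1\{i=j\},\qquad W(r_s,e_{t,j})=R_{st}. \tag{2}$$

We call $A=(A_{st})_{0\le s<k,\,1\le t\le k}$ the **association matrix**.

Consider the unseen query $(e_{s,i},r_{s+1},\dots,r_t)$. Among entities of type $t$, the correct answer is ranked strictly first if $A_{st}>0$ and strictly last if $A_{st}<0$. Entries with $t<s$ are reversed associations.

For $\lambda<1$, write

$$\ell=\log(1/\lambda),\qquad L=\log(n/\lambda),\qquad \Gamma=L/\ell .$$

## 4 Main Results

### 4.1 Motivation: two margins

An identity example has two kinds of competitors. Tokens from other chains are numerous, so beating them takes a logit gap of about $L$. Tokens from its own chain are few, so a gap of about $\ell$ suffices. The max-margin limit treats these gaps as equal. Their ratio $\Gamma$ turns out to determine the reach.

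### 4.2 Mechanism: the chain becomes an arc

**Theorem 1 (Arc structure).** *For any $n,k\ge2$ and $\lambda>0$, suppose all entries of $A$ are positive. Then there are $\rho_s,\sigma_t>0$ and angles*

$$0=\psi_0\le\theta_1\le\psi_1\le\dots\le\psi_{k-1}\le\theta_k<\pi/2$$

*such that $A_{st}=\rho_s\sigma_t\cos(\theta_t-\psi_s)$.*

**Proof sketch.** The input and output vectors of a chain form a path. Only consecutive vectors can attract each other, and all other input–output pairs repel. Straightening the path preserves the consecutive distances and increases the others, so an optimal path is already straight. See Appendix A.2.

### 4.3 Theory: the reach of the identity bridge

**Theorem 2 (Finite-size bounds).** *There are absolute constants $c,C>0$ such that the following hold whenever $n\ge C$ and $\lambda\le k^{-C}$.*

*(a) If $k\le c\sqrt\Gamma$, then $|A_{st}/L-1|\le C(k/\sqrt\Gamma)^{1/2}\le\frac12$ for all $s,t$. Moreover, for every $s<t$, the prompt $(e_{s,i},r_t)$ has $e_{t,i}$ as its top output over the whole vocabulary.*

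*(b) If $k\ge C\sqrt\Gamma$, then some entry of $A$ is nonpositive.*

**Proof sketch.** An explicit competitor bounds the norm of the solution and thereby the length of the path, which gives (a). For (b), a long chain squeezed into a quarter circle has many nearly parallel vectors. Separating their types costs more than the competitor does. See Appendix A.3.

The prompt in (a) omits the intermediate relations, like the probe that Lin et al. apply to pretrained models.

At fixed $k$ and $\lambda\le k^{-C}$, letting $n\to\infty$ makes every multi-hop association as strong as a trained fact. At fixed $n$, letting $\lambda\to0$ gives $\Gamma\to1$, so (b) applies to every $k>C$. Normalized minimizers accumulate at max-margin solutions as $\lambda\to0$ (Wei et al., 2019). The two limits therefore do not commute.

To state the sharp result, let $b_*=0.5896\ldots$ be the solution in $(0,1)$ of

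$$\cosh b+\tfrac12\tanh(\tfrac\pi2-b)\sinh b=\sqrt2,$$

and put $\kappa_*=(\pi-b_*)/\sqrt2=1.804\ldots$

**Theorem 3 (Sharp threshold).** *Let $k\to\infty$ with $k/\sqrt\Gamma\to\kappa\in(0,\infty)$ and $\ell/\log k\to\infty$.*

*(a) If $\kappa<\kappa_*$, then $\liminf\min_{s,t}A_{st}/L>0$.*

*(b) If $\kappa>\kappa_*$, then $\limsup\min_{s<t}A_{st}/L<0$.*

*(c) If $\kappa\le5/2$, then uniformly in $s,t$,*

$$A_{st}/L=\cos\big(\theta(\kappa t/k)-\theta(\kappa s/k)\big)+o(1).$$

*Here $\theta$ is the increasing piecewise linear function defined in Appendix A.4, with $\theta(0)=0$. Its slope is $\sqrt2$ near the ends and $1/\sqrt2$ on a possibly empty middle interval. The total angle $\theta(\kappa)$ increases with $\kappa$, is less than $\pi$, and equals $\pi/2$ at $\kappa_*$.*

**Proof sketch.** We construct a competitor and a dual certificate whose values agree to second order. Near-equality determines the rotation at almost every hop. A quantitative form of Theorem 1 then converts accumulated angles into inner products. See Appendix A.4.

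Equivalently, for $\log n\gg k^2\log k$, the $k$-hop association changes sign at weight decay

$$\lambda=n^{-(\kappa_*^2+o(1))/k^2}.$$

## 5 Another direction: removing the competition between types

The finite reach is caused by competition between types, as the following variant shows.

**Proposition 1.** *Restrict each example's softmax to the type of its target, and let $0<\lambda<1$. For all $n,k\ge2$, every minimizer of the form (2) has an entrywise positive $A$ of rank one.*

*Proof.* The loss per chain is now the sum of $\log(1+(n-1)e^{-A_{st}})$ over $t\in\{s,s+1\}$. Let $G$ be its negative gradient divided by $1-1/n$. By the norm formula in Lemma 1, optimality gives $\|G\|_{\rm op}\le\lambda$ and $\langle G,A\rangle=\lambda\|A\|_*$.

If $A=0$, the nonzero entries of $G$ equal $1>\lambda$, which is impossible. So $A\neq0$, and all its singular pairs are top singular pairs of $G$. The matrix $G$ is nonnegative and its support is a connected path. By Perron–Frobenius, its top singular pair is simple and positive. ∎

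## 6 Discussion

**Conclusion.** The identity bridge spans a number of hops set by the vocabulary size and the weight decay together. Its confinement to short chains reflects the training regime and is not forced by the data. Weakening the regularization can destroy associations that stronger regularization creates.

**Limitations.** The results describe global minimizers of Emb–MLP on bijective chains. They do not cover training trajectories or deep transformers. For the prompt containing all relations, the positive results give the ranking within the answer's type, and we do not prove that this prompt also selects that type. The nonpositive entry in Theorem 2(b) may be a reversed association, whereas Theorem 3(b) gives a forward one. The sharp constant is asymptotic and requires very large vocabularies.

## A Theoretical Details

### A.1 Auxiliary results

Use the singular value decomposition to write

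$$A_{st}=\langle u_s,v_t\rangle,\qquad 2\|A\|_*=\sum|u_s|^2+\sum|v_t|^2.$$

List the vectors as a path

$$(z_1,\dots,z_{2k})=(u_0,v_1,u_1,\dots,u_{k-1},v_k).$$

Call $(s,t)$ *adjacent* if $t\in\{s,s+1\}$. These are exactly the consecutive pairs on the path.

**Lemma 1 (Optimality conditions).** *Problem (1) has a unique solution, of the form (2). Any matrix of this form satisfies*

$$\|W\|_*=(n-1)\|A\|_*+n\left\|\begin{pmatrix}Z+A/n\\ R/\sqrt n\end{pmatrix}\right\|_* .$$

*At the solution, there are matrices $G,D$ of operator norm at most $\lambda$ with*

$$\langle G,A\rangle=\lambda\|A\|_*,\qquad \langle D,A\rangle\ge(1-2/n)\lambda\|A\|_* .$$

*For nonadjacent $(s,t)$, the number $-D_{st}>0$ is the probability of $e_{t,1}$ summed over the examples containing $e_{s,1}$, and $G_{st}=(1-e^{-A_{st}})D_{st}$.*

*Every example has error probability at most $3\lambda$. A fact puts probability at most $\lambda/\sqrt n$ outside its target's type.*

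*Proof.* The objective is coercive, so a minimizer exists. Project $W$ on the left onto the span of the training inputs, and on the right onto centered logits. This preserves the loss and increases no singular value. If it changes $W$, it lowers the Frobenius norm and hence the nuclear norm. Minimizers therefore lie in a subspace on which the loss is strictly convex, which proves uniqueness.

Invariance under permutations of the chains gives (2). Splitting $\mathbb R^n$ into constants and their orthogonal complement gives the norm formula.

Let $\mathcal G$ be the negative gradient of the loss. Then $\|\mathcal G\|_{\rm op}\le\lambda$ and $\langle\mathcal G,W\rangle=\lambda\|W\|_*$. Put

$$D_{st}=\mathcal G(e_{s,1},e_{t,1}),\qquad O_{st}=\mathcal G(e_{s,1},e_{t,2}).$$

The matrices $D$, $G=D-O$ and $Q=D+(n-1)O$ are compressions of $\mathcal G$, so their norms are at most $\lambda$. Equality in the pairing must hold on each invariant block, so $\langle G,A\rangle=\lambda\|A\|_*$. The bound for $D$ follows from $nD=(n-1)G+Q$. The formulas for nonadjacent entries are the softmax gradient.

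Let $P_s$ be the probability that a fact of hop $s$ gives to type $s$. Row $r_s$ of $\mathcal G$ has $n$ entries equal to $1-P_s$, so $1-P_s\le\lambda/\sqrt n$.

Next, $D_{ss}$ is the error of an identity example minus one off-type probability of a fact. That error is therefore at most $2\lambda$. Likewise, $D_{s-1,s}$ is the error of a fact minus at most one wrong-token probability of an identity example. That error is at most $3\lambda$. ∎

**Lemma 2 (Straightening).** *Suppose $\|B\|_{\rm op}\le\lambda$ and $B_{st}\le0$ for nonadjacent $(s,t)$. Let $w$ be a unit vector with $\varphi_j=\langle z_j,w\rangle>0$ for all $j$. Put*

$$Y_j=z_j/\varphi_j,\qquad Y'_j=\sum_{i<j}|Y_{i+1}-Y_i|,\qquad \delta=\lambda\|A\|_*-\langle B,A\rangle .$$

*Writing $j,j'$ for the positions of $u_s,v_t$ on the path, we have*

$$\sum_{\text{nonadjacent}}|B_{st}|\varphi_j\varphi_{j'}\big[(Y'_j-Y'_{j'})^2-|Y_j-Y_{j'}|^2\big]\le2\delta+2\sqrt{\lambda\delta}\,|\varphi|\max_j\big(|Y_j|^2+Y_j'^2\big).$$

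*Every summand is nonnegative.*

*Proof.* Let $\Omega=\begin{pmatrix}\lambda I&-B\\-B^\top&\lambda I\end{pmatrix}$, indexed by the path. Then $0\preceq\Omega\preceq2\lambda I$ and $\sum\Omega_{jj'}\langle z_j,z_{j'}\rangle=2\delta$. Hence $\varphi^\top\Omega\varphi\le2\delta$ and $|\Omega\varphi|\le2\sqrt{\lambda\delta}$.

For arbitrary vectors $V_j$,

$$\sum_{j,j'}\Omega_{jj'}\varphi_j\varphi_{j'}\langle V_j,V_{j'}\rangle=\sum_{s,t}B_{st}\varphi_j\varphi_{j'}|V_j-V_{j'}|^2+\sum_j|V_j|^2\varphi_j(\Omega\varphi)_j .$$

The left side equals $2\delta$ for $V=Y$ and is nonnegative for $V=Y'$. Subtract the two identities. The adjacent terms cancel, and Cauchy–Schwarz bounds the last sum. The summands are nonnegative by the triangle inequality. ∎

**From here on, $A$ and $Z$ are measured in units of $\ell$.** Put

$$m_{st}=(A+Z)_{ss}-(A+Z)_{st},\qquad N=\|A\|_*+\|Z\|_* .$$

Call a pair $(A',Z')$ *admissible* if its entries are at most $3\Gamma$ in absolute value, its cost $N'=\|A'\|_*+\|Z'\|_*$ is at most $3k\Gamma$, and

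$$A'_{s-1,s}\ge\Gamma,\qquad (A'+Z')_{ss}-Z'_{st}\ge\Gamma\ \ (\text{all }t),\qquad m'_{st}\ge1\ \ (t\ne s).$$

The first condition ranges over $1\le s\le k$ and the others over $1\le s<k$.

**Lemma 3 (Reduction to margins).** *Let $n\ge4$ and $\lambda\le1/6$. Put $\varepsilon=C_1(\ell^{-1}\log k+n^{-1/2})$ for a suitable absolute constant $C_1$, and $\Gamma'=\Gamma-\varepsilon$. Then:*

- *adjacent entries of $A$ are at least $\Gamma'$;*
- *$m_{st}\ge1-\varepsilon$ for $1\le s<k$ and $t\neq s$;*
- *$N\le N'+k\varepsilon$ for every admissible pair.*

*Proof.* We work in the original units. By Lemma 1, each example has error at most $6\lambda$ times the probability of its target. Thus adjacent entries are at least $L-3$, and $m_{st}\ge\ell-2$.

Given an admissible pair, add $\log k$ to each $Z'_{ss}$ and take $R=\varrho I$, with $\varrho$ a sufficiently large absolute multiple of $L+\log k$. Each fact then has loss at most $2\lambda$, and each identity example at most $3\lambda$. The objective divided by $n\lambda$ is at most

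$$N'+k(5+\log k+\varrho/\sqrt n).$$

At the solution, the same quantity is at least $(1-2/n)N$. Compare the two bounds, use $L/\sqrt n\le1+\ell/\sqrt n$, and divide by $\ell$. ∎

**Lemma 4 (Path estimates).** *Suppose $\varepsilon\le1/100$. Put $X_s=|u_s|^2+|v_{s+1}|^2-2\Gamma'$ and $w_s=(\min(s,k-s)/k)^{2/3}$.*

*(a) $N-k\Gamma'=\frac12\sum X_s+\|Z\|_*\le0.77k$.*

*(b) $X_s\ge|u_s-v_{s+1}|^2$, and both $|u_s|$ and $|v_{s+1}|$ lie within $\sqrt{X_s}$ of $\sqrt{\Gamma'}$.*

*(c) If $k\le\Gamma$, then $\sum_{s=1}^{k-1} w_s|u_s-v_s|^2=O(k+\sqrt\Gamma)$, and the path has length $O\big(\sqrt{k(k+\sqrt\Gamma)}\big)$.*

*Proof.* (a) The pair

$$A'_{st}=\Gamma-\tfrac12+(1-\tfrac12|s-t|)_+,\qquad Z'_{st}=\tfrac14(-1)^{s-t}$$

is admissible. Here $A'$ is a submatrix of a positive semidefinite matrix with diagonal $\Gamma+\frac12$, and $Z'$ has rank one. So $N'\le k(\Gamma+\frac34)$, and Lemma 3 applies.

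(b) The first claim follows from $A_{s,s+1}\ge\Gamma'$. The same inequality gives $|u_s|+|v_{s+1}|\ge2\sqrt{\Gamma'}$. Hence

$$(|u_s|-\sqrt{\Gamma'})^2+(|v_{s+1}|-\sqrt{\Gamma'})^2\le X_s.$$

(c) Since $A_{ss}\ge\Gamma'$ and $w_0=w_k=0$,

$$\sum w_s|u_s-v_s|^2\le\sum_{s=0}^{k-1}\Big[\tfrac{w_s+w_{s+1}}2X_s+\tfrac{w_{s+1}-w_s}2\big(|v_{s+1}|^2-|u_s|^2\big)\Big].$$

The difference of squared norms is $O(\sqrt{\Gamma X_s})$, and $\sum(w_{s+1}-w_s)^2=O(1/k)$. Cauchy–Schwarz gives the first claim. Applying it again with $\sum_{0<s<k}1/w_s=O(k)$, and using (a) and (b) for the remaining edges, gives the length. ∎

### A.2 Proof for Theorem 1

The top singular vectors of a positive matrix are positive. They supply a direction $w$ with $\langle z_j,w\rangle>0$ for all $j$.

Apply Lemma 2 with $B=G$. Here $\delta=0$, and every nonadjacent entry of $G$ is strictly negative. The summand for $(u_0,v_k)$ must therefore vanish, so the polygon $Y_1,\dots,Y_{2k}$ has length $|Y_1-Y_{2k}|$.

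Its vertices thus lie in order on a segment of the hyperplane $\langle\cdot,w\rangle=1$. Consequently the $z_j$ lie in a plane, with monotone arguments spanning less than $\pi$. The span is less than $\pi/2$ because $A_{0k}>0$. ∎

### A.3 Proof for Theorem 2

Choose $C$ large enough that $\varepsilon\le1/100$.

**(a)** Put $\kappa=k/\sqrt\Gamma\le c$. By Lemma 4, all norms are $(1+O(\sqrt\kappa))\sqrt\Gamma$ and the path has length $O(\sqrt{\kappa\Gamma})$. Hence $A_{st}=(1+O(\sqrt\kappa))\Gamma$. Also $|Z_{st}|\le k\le\kappa\Gamma$.

In the original units, the logits of $(e_{s,i},r_t)$ therefore differ from those of the fact $(e_{t-1,i},r_t)$ by $O(\sqrt\kappa)L$. That fact has margin at least $L-3$ within type $t$. By Lemma 1, its margin against other types is at least $\log(\sqrt n/2\lambda)\ge L/2-1$. Taking $c$ small proves (a).

**(b)** Suppose all entries are positive, so that Theorem 1 applies. Divide $1,\dots,k-1$ into blocks of eight consecutive indices, discarding a remainder. Call a block *good* if its vectors $u_s,v_s$ span an angle of at most $1/(10\sqrt\Gamma)$. The whole path spans less than $\pi/2$, so at least $k/8-17\sqrt\Gamma$ blocks are good.

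For a vector $z$ in a good block, let $f(z)$ be the direction of that block's first vector. Otherwise let $f(z)=z/|z|$. Let $\Pi=I_8-\frac18\mathbf1\mathbf1^\top$. On a good block $b$,

$$7(1-\varepsilon)\le\tfrac18\sum_{s,t\in b}m_{st}=\langle\Pi,A_b+Z_b\rangle\le\tfrac12\sum_{z\in b}|z-\sqrt{\Gamma'}f(z)|^2+\langle\Pi,Z_b\rangle .$$

The last step uses $\langle\Pi,A_b\rangle=\sum_{s\in b}\langle u_s-\bar u,v_s-\bar v\rangle$ and the fact that a mean minimizes squared deviations.

Summed over the good blocks, the $Z$ terms are at most $\|Z\|_*$. Since $\sum_j|z_j|\ge2k\sqrt{\Gamma'}$,

$$\tfrac12\sum_j|z_j-\sqrt{\Gamma'}f(z_j)|^2\le\|A\|_*-k\Gamma'+k/100 .$$

Lemma 4(a) now gives $6.93(k/8-17\sqrt\Gamma)\le0.78k$. This forces $k<1400\sqrt\Gamma$. ∎

### A.4 Proof for Theorem 3

Here $\varepsilon\to0$, $\Gamma\asymp k^2$, and $L\sim\log n\gg k^2$. Implicit constants may depend on $\kappa$. Put $x_s=\kappa s/k$.

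**Step 0: The profile.** Let $a_1=\operatorname{arcosh}(1+\sqrt2)$. For $0\le a\le a_1$, define $b=b(a)>0$ and $K(a)$ by

$$\cosh b+\tfrac12\tanh a\sinh b=\sqrt2,\qquad K(a)=\sqrt2a+b/\sqrt2 .$$

Then $\frac12<b<0.89$ and $-\frac12\le b'\le0$. So both $K(a)$ and $a+b$ increase strictly, and $K(a_1)>5/2$.

Define a $C^1$ function $y$ on $[0,\kappa]$, symmetric about $\kappa/2$, as follows.

- If $\kappa\le K(0)$, set $y=\cosh(2\sqrt2(x-\kappa/2))/\cosh(\sqrt2\kappa)$.
- If $\kappa=K(a)$, set $y=\cosh(\sqrt2(x-\kappa/2))/(\sqrt2\cosh a)$ on the central interval of length $\sqrt2a$. Continue it on both sides as a solution of $y''=8y$.
- If $\kappa>K(a_1)$, cut the profile for $a_1$ at its minimum $1-1/\sqrt2$ and insert a constant plateau.

In all cases $y(0)=y(\kappa)=1$. In the second case this is exactly the equation for $b$. Put $J=1-y$, so that $J\asymp\min(x,\kappa-x)$. Define $h,\tau,\mu$ by zones:

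| Zone | Range of $y$ | $h^2$ | $\tau$ | $\mu$ |
|---|---|---|---|---|
| outer | $y>1/\sqrt2$ | $2$ | $2y$ | $0$ |
| inner | $1-1/\sqrt2<y<1/\sqrt2$ | $1/2$ | $y/2$ | $3/8$ |
| plateau | $y=1-1/\sqrt2$ | $1/\sqrt2$ | $0$ | $(2+\sqrt2)/8$ |

Then $y''=4\tau$ within each zone. Set $\theta(x)=\int_0^xh$. The total angle $\theta(\kappa)$ is $\sqrt2\kappa$ in the first case and $a+b<\pi$ in the second. It equals $\pi/2$ exactly at $\kappa_*$.

A subscript $s$ on any of these functions denotes its value at $x_s$.

**Step 1: A competitor.** Take unit vectors $\zeta(\vartheta)$ with

$$\langle\zeta(\vartheta),\zeta(\vartheta')\rangle=e^{-(\vartheta-\vartheta')^2/2}.$$

Place the directions of a new path on this curve. Advance the parameter by $J_sh_s/\sqrt\Gamma$ from $u'_s$ to $v'_{s+1}$, and by $y_sh_s/\sqrt\Gamma$ from $v'_s$ to $u'_s$. Set $|v'_{s+1}|=\sqrt\Gamma-y'_s/4$, and choose $|u'_s|$ so that $A'_{s,s+1}=\Gamma$.

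Let $Z'_{st}=\mu_s(-1)^{s-t}$ when $x_s,x_t$ lie in the same interval of a zone, and $Z'_{st}=0$ otherwise.

For fixed $d\ne0$, and outside $O(1)$ rows near the zone boundaries, Taylor expansion gives

$$m'_{s,s+d}=d\tau_s+h_s^2(d^2/2-dy_s)+\mu_s(1-(-1)^d)+o(1).$$

The main term is $d^2$ in the outer zone and $d^2/4+\frac34\mathbf1\{d\text{ odd}\}$ in the inner zone. On the plateau it equals $1$ for $d=1,2$ and exceeds $1$ otherwise.

For distant pairs, uniformly in $s,t$,

$$A'_{ss}-A'_{st}\ge c(|t-s|-1)^2-O(|t-s|)$$

for some constant $c>0$. Also $Z'_{ss}\ge Z'_{st}$, and $A'_{ss}-\Gamma=1-2\mu_s+o(1)>0$ outside the exceptional rows.

Adding $O(1)$ to $A'_{ss}$ in those rows, and $o(1)$ in the others, makes the pair admissible at cost $o(k)$. Bounding $\|A'\|_*$ by half the sum of squared norms and applying Lemma 3 gives

$$N-k\Gamma\le\sum_s\big(y_s'^2/8+J_s^2h_s^2/2+\mu_s\big)+o(k). \tag{3}$$

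**Step 2: Dual multipliers.** Put $U=1-y^2$ and

$$\beta_2=\tfrac14(U-\tfrac12)_+,\qquad \beta_{-1}=\tfrac12(U-J)-\beta_2,\qquad \beta_1=\tfrac12(U+J)-3\beta_2 .$$

These functions are nonnegative, Lipschitz and $O(J)$. Inside the outer zone, $\beta_{\pm1}>0$. Inside the inner zone, all three are positive. Direct substitution gives

$$\sum_d d\beta_d=J,\qquad \beta_2+\beta_{-1}=Jy/2,\qquad S:=\sum_d\beta_d=\tau J+J^2h^2/2+\mu. \tag{4}$$

Integration by parts gives $\int y'^2=4\int\tau J$. So (3) becomes

$$N-k\Gamma\le\sum_s\big(S_s-y_s'^2/8\big)+o(k). \tag{5}$$

We will need a bound on the symbol $\Lambda(\xi)=\sum_d\beta_d(1-e^{id\xi})$. In the outer zone, $|\Lambda|\le2U<1$.

Elsewhere, $\beta_1+\beta_{-1}=\frac12$ and $\alpha:=\beta_2-\beta_{-1}=J/2-1/4$. By (4), $|\alpha|\le Jy/2$. With $r=1+\cos\xi$,

$$|\Lambda|^2=2(2-r)\big[(\tfrac12+\alpha r)^2+\tfrac14J^2y^2r(2-r)\big]\le(2-r)(\tfrac12+\gamma r),$$

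where $\gamma=J-\frac12+J^2y^2$. The function $\gamma$ increases with $J$ and equals $\frac14$ at $J=1/\sqrt2$. Therefore

$$|\Lambda|^2\le1-(\tfrac12-2\gamma_+)r\le1, \tag{6}$$

and the coefficient of $r$ is positive in the inner zone.

**Step 3: A matching lower bound.** Return to the trained vectors. Put

$$\rho_s=|u_s|,\quad \sigma_t=|v_t|,\quad p_s=\sqrt\Gamma\,\angle(v_s,u_s),\quad q_s=\sqrt\Gamma\,\angle(u_s,v_{s+1}),$$

$$\eta_s=\sqrt{\Gamma'}-\sigma_{s+1},\qquad \Delta_s=\sqrt\Gamma(\sigma_s-\sigma_{s+1}).$$

By Lemma 4, all norms are $(1+o(1))\sqrt\Gamma$. All consecutive angles are then $o(1)$, uniformly, by Lemma 3. Lemma 4 also gives

$$\sum\eta_s^2+\sum q_s^2+\sum w_sp_s^2=O(k),\qquad \sum p_s^2=O(k^{5/3}). \tag{7}$$

Let $g_s=\rho_s\sigma_{s+1}-\Gamma'$. Then $(1-o(1))q_s^2/2\le g_s\le X_s/2$, and

$$\|A\|_*-k\Gamma'=\sum\big[(\rho_s-\sigma_{s+1})^2/2+g_s\big],\qquad \eta_s=(\tfrac12+o(1))(\rho_s-\sigma_{s+1})+O(g_s/\sqrt\Gamma).$$

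Since $\sum g_s^2/\Gamma=O(1)$, it follows that

$$\|A\|_*-k\Gamma\ge\sum(2\eta_s^2+q_s^2/2)-o(k). \tag{8}$$

From $\rho_s\sigma_s\ge\Gamma'$ we get $\Delta_s\ge-X_s$. Telescoping then yields $\sum|\Delta_s|=O(k^{3/2})$. Summation by parts yields

$$\sum J_s\Delta_s=\sum y'_s\eta_s+o(k),\qquad\text{and hence}\qquad \sum J_s|\Delta_s|=O(k). \tag{9}$$

For $2\le s\le k-2$ and $d\in\{-1,1,2\}$, define the path spans

$$l_{s,1}=q_s,\qquad l_{s,2}=q_s+p_{s+1}+q_{s+1},\qquad l_{s,-1}=p_{s-1}+q_{s-1}+p_s,$$

and set

$$c_{s,d}=\sqrt\Gamma(\sigma_s-\sigma_{s+d})+\tfrac12(l_{s,d}^2-p_s^2)+(Z_{ss}-Z_{s,s+d}).$$

Expand the cosines in $m_{s,s+d}\ge1-\varepsilon$ and use $\angle(u_s,v_{s+d})\le l_{s,d}/\sqrt\Gamma$. This gives

$$c_{s,d}-1\ge-o(1)\big(1+\sqrt\Gamma|\sigma_s-\sigma_{s+d}|+l_{s,d}^2+p_s^2\big). \tag{10}$$

By (7) and (9), the right side has $\beta$-weighted sum $o(k)$. We now bound the three parts of $\sum_{s,d}\beta_d(x_s)c_{s,d}$.

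*Radial part.* By (4), the coefficient of $\Delta_s$ is $J_s+O(1/k)$. By (9), this part is at most

$$\sum(2\eta_s^2+y_s'^2/8)+o(k).$$

*Angular part.* Use the identity

$$\Big(\sum V_i\Big)^2=\Big(\sum a_i\Big)\sum\frac{V_i^2}{a_i}-\sum_{i<j}a_ia_j\Big(\frac{V_i}{a_i}-\frac{V_j}{a_j}\Big)^2 .$$

Apply it to $l_{s,2}$ with weights $(J_s,y_s,J_s)$, and to $l_{s,-1}$ with weights $(y_s,J_s,y_s)$. The functions $\beta_d/J$ and $\beta_d/y$ are Lipschitz. So, up to $O(1/k)$, the resulting coefficients of $q_s^2/2$ and $p_s^2/2$ are respectively

$$\beta_1+\frac{2\beta_2(1+J)+\beta_{-1}(1+y)}J=1,\qquad -S+\frac{\beta_2(1+J)+2\beta_{-1}(1+y)}y=0 .$$

Both equalities follow from (4). Terms missing at the ends can only lower the coefficient of $q_s^2$, and they change that of $p_s^2$ by $O(1/k)$. By (7), the angular part is at most $\sum q_s^2/2-\mathcal D+o(k)$, where

$$\mathcal D=\tfrac12\sum_s\beta_{-1}(x_s)J_sy_s\Big[\Big(\frac{p_{s-1}}{y_s}-\frac{q_{s-1}}{J_s}\Big)^2+\Big(\frac{p_s}{y_s}-\frac{q_{s-1}}{J_s}\Big)^2\Big].$$

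*The $Z$ part.* This equals $\langle\mathbf\Lambda,Z\rangle$, where $\mathbf\Lambda$ is the banded matrix whose row $s$ has symbol $\Lambda$ at $x_s$.

Fix a closed interval $I$ in the interior of an outer or inner zone. With $z=e^{i\xi}$, let

$$P=\begin{cases}2-z-z^{-1}&\text{if $I$ is outer},\\ (1-z^2)(1-z^{-1})&\text{if $I$ is inner}.\end{cases}$$

Let $\mathbf P$ have symbol $P$ on the rows with $x_s\in I$, and zero rows elsewhere.

In the inner case $|P|^2\le32r$. By (6) and the outer bound, $|\Lambda|^2+2c_I|P|^2\le1$ near $I$ for some $c_I>0$. Therefore, uniformly over unit vectors $f$,

$$|\mathbf\Lambda f|^2+2c_I|\mathbf Pf|^2\le1+o(1). \tag{11}$$

To see this, cut the rows into windows of length $\lfloor\sqrt k\rfloor$ and freeze the coefficients on each window. This changes the operator by $O(k^{-1/2})$. Apply Plancherel to the part of $f$ within distance two of each window. After averaging over the offset of the windows, every coordinate of $f$ is counted at most $1+O(k^{-1/2})$ times.

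Write a singular value decomposition $Z=\sum_j\nu_j f'_jf_j^\top$, and put $\mathcal Z=\sum_j\nu_j|\mathbf Pf_j|^2$. Since $\|Z\|_*\le k$, inequality (11) gives

$$\langle\mathbf\Lambda,Z\rangle\le\|Z\|_*-c_I\mathcal Z+o(k).$$

Adding the three parts and using (8) and (5), we obtain

$$\sum_{s,d}\beta_d(x_s)(c_{s,d}-1)+\mathcal D+c_I\mathcal Z\le o(k).$$

Together with (10), this implies

$$\sum_{s,d}\beta_d(x_s)|c_{s,d}-1|=o(k),\qquad \mathcal D=o(k),\qquad \mathcal Z=o(k). \tag{12}$$

**Step 4: The angle at each hop.** Sums in this step run over $x_s\in I$. Write $\approx$ when the absolute differences sum to $o(k)$.

Put $H_s=p_s/y_s$. By (7) and (12),

$$\sum H_s^2=O(k),\qquad \sum\big[(H_s-H_{s-1})^2+(q_s-J_sH_s)^2\big]=o(k).$$

Hence $\frac12(l_{s,d}^2-p_s^2)\approx H_s^2(d^2/2-dy_s)$. Moreover,

$$\sum_s\Big|\sum_t\mathbf P_{st}Z_{st}\Big|\le\sum_j\nu_j|\mathbf Pf_j|\le\sqrt{\|Z\|_*\mathcal Z}=o(k).$$

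In an outer zone, consider $c_{s,1}+c_{s,-1}$. In an inner zone, consider $c_{s,2}+c_{s,-1}-c_{s,1}$. In each case the $Z$ terms are $\sum_t\mathbf P_{st}Z_{st}$. So (12) gives, respectively,

$$H_s^2+\Delta_s-\Delta_{s-1}\approx2,\qquad 2H_s^2+\Delta_{s+1}-\Delta_{s-1}\approx1 .$$

Average these relations over windows of a fixed length $M$. The window average of $H_s^2$ is $\approx H_s^2$. The $\Delta$ terms telescope and contribute $O(k/M)$ in total, by (9). Letting $M\to\infty$ gives $H_s^2\approx h_s^2$, and therefore

$$p_s+q_s\approx h_s .$$

By (7) and Cauchy–Schwarz, any set of $\delta k$ indices contributes $O(\delta^{1/6}k)$ to $\sum(p_s+q_s)$. We may therefore exhaust the outer and inner zones by intervals $I$.

Let $\vartheta_j$ be the sum of the consecutive angles from $z_1$ to $z_j$. We have shown two things.

- If $\kappa\le K(a_1)$, the value of $\vartheta$ at $u_s$ and at $v_s$ is $\theta(x_s)+o(1)$, uniformly in $s$.
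- If $\kappa>K(a_1)$, then $\vartheta_{2k}\ge a_1+b(a_1)-o(1)$, and $a_1+b(a_1)>2$.

In all cases $\vartheta_{2k}=O(1)$, by Lemma 4(c).

**Step 5: From angles to associations.** If $\kappa<\kappa_*$, the triangle inequality for angles gives $A_{st}\ge(\cos\theta(\kappa)-o(1))\Gamma$. This proves (a).

For the other parts we use the following claim.

*Claim. Suppose there are a constant $c>0$ and a unit vector $w$ with $\langle z_j,w\rangle\ge c|z_j|$ for all $j$. Then, uniformly in $j,j'$,*

$$\cos\angle(z_j,z_{j'})=\cos(\vartheta_j-\vartheta_{j'})+o(1). \tag{13}$$

Apply Lemma 2 with $B=D$. All $Y_j$ and $Y'_j$ are $O(1)$, and $\delta\le2\lambda\|A\|_*/n$. So the right side in that lemma is $O(k\Gamma/\sqrt n)$.

Take a nonadjacent pair $(u_s,v_t)$ with $s\ge1$ whose $\vartheta$-values differ by at most $1/2$. Then

$$m_{st}\le(1-\cos\tfrac12+o(1))\Gamma<\Gamma/5.$$

The identity example in row $s$ gives $|D_{st}|\ge\frac12e^{-L/5}\ge n^{-1/4}$ for large $k$. Since $\varphi_j\varphi_{j'}\asymp\Gamma$ and $kn^{-1/4}\to0$, Lemma 2 shows that the projected polygon between these two vectors is longer than its chord by only $o(1)$.

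Such a polygon is $o(1)$-close to its chord, uniformly in position and in $L^1$ in velocity. Indeed, in arclength parametrization, the squared deviation of the velocity from the chord direction integrates to twice the excess length.

Radial projection back to the sphere has bounded first and second derivatives on the hyperplane, independently of the dimension. It maps the chord to a shortest arc. Thus (13) holds for these pairs. Since consecutive angles are $o(1)$, it holds whenever $|\vartheta_j-\vartheta_{j'}|\le0.45$.

For a general pair, divide $[\vartheta_j,\vartheta_{j'}]$ into a fixed number of equal parts of size $\omega\le1/5$. Choose path directions $f_0,f_1,\dots$ within $o(1)$ of the division points. The local case gives

$$|f_{i-1}+f_{i+1}-2\cos\omega\,f_i|=o(1).$$

Induction yields $\langle f_0,f_i\rangle=\cos(i\omega)+o(1)$, which proves the claim.

For (c), the total angle stays bounded away from $\pi$. The direction at the middle of the path therefore serves as $w$, and (13) combined with Step 4 gives the formula.

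For (b), suppose that $\min_{s<t}A_{st}\ge-o(\Gamma)$ along a subsequence. Any pair of path vectors can be turned into a pair $(u_s,v_t)$ with $s<t$ by moving each end outward at most one step. So all pairs of directions have inner product at least $-o(1)$.

Choose $O(1)$ path directions such that every path direction is within angle $1/2$ of one of them. Their normalized sum satisfies the hypothesis of the claim.

By Step 4, the total angle exceeds $\pi/2$ by a fixed amount. Some $v_t$ therefore has its $\vartheta$-value in a fixed closed subinterval of $(\pi/2,\pi)$. Then (13) gives $A_{0t}\le-c'\Gamma$ for a constant $c'>0$, a contradiction. ∎
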